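# The pseudorandomness of unstructured MDPC codes under low-noise LPN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The security proof of the McEliece scheme based on Moderate Density Parity Check (MDPC) codes assumes that the public code cannot be told from a random one. We derive this from the hardness of decoding random codes. We treat the original non-quasi-cyclic keys, whose parity checks are independent and have weight exactly $w$. For $\log^2n\le w\le n/16$, we show that distinguishing such a code of length $n$ and constant rate from a random code (containing the all-one word if $w$ is even) is at least as hard as decoding $w$ errors in a random code of length $n$ and dimension $k=\Theta(w\log(n/w))$.

At the weight $w=\Theta(\sqrt{n\log n})$ for which the scheme was designed, this is the LPN problem with noise rate $\Theta(\log^2k/k)$. Under this assumption alone, the Fujisaki–Okamoto transform of the scheme resists polynomial-time chosen-ciphertext attacks in the random oracle model. This LPN problem is at most quasi-polynomially hard, but heavier checks need less: noise $k^{-1/2}$ makes the keys pseudorandom for $w=n^{2/3}$. Finally, by changing the distribution of $o(n)$ checks, we obtain codes with all checks of weight $O(\sqrt n)$ that are pseudorandom under LPN with noise $k^{-3/4-\varepsilon}$.

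## 1 Introduction

A McEliece cryptosystem [McE78] rests on two hypotheses. The first is that decoding a random linear code is hard, a problem studied since [Pra62]. The second is that the codes used as keys look random. The second hypothesis is specific to each family of codes, and it is the one that has failed for most broken variants.

Misoczki, Tillich, Sendrier and Barreto [MTSB13] proposed MDPC codes, with parity checks of weight of order $\sqrt{n\log n}$, to bring the two hypotheses together. The only structure in such a code is the presence of light words in its dual, and detecting one light word planted in a random code is a decoding problem. Their argument left two gaps.

One is the probability of decoding failure, which was exploited in [GJS16]. Tillich [Til18] showed that it can be made zero, or very small under an independence assumption, and it has been studied intensively since (see for instance [SBBC19, ABPP25]).

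The other is that the dual of a key does not merely contain a light word: it is *spanned* by light words. That this does not help a distinguisher is an explicit assumption of [MTSB13]. To our knowledge no reduction has been given for it. Recent work still counts it as what separates MDPC schemes from schemes based on generic decoding alone [FGZ27]. This second gap is our subject.

We fix a rate $R\in(0,1)$, on which implied constants may depend, and put $r=\lfloor(1-R)n\rfloor$. We write $\langle H\rangle$ for the row space of a binary matrix $H$. Subspaces and their cosets are always given in reduced echelon form, so knowing the code with parity-check matrix $H$ is the same as knowing $\langle H\rangle$. The symbol $\log$ denotes the binary logarithm.

**Definition 1 (MDPC keys).** $\mathcal M_{r,n,w}$ is the distribution of $r\times n$ binary matrices whose rows are independent and uniform among the words of weight $w$. The *reference distribution* $\mathcal U$ is uniform on all $[n,n-r]$ codes if $w$ is odd, and on those containing the all-one word if $w$ is even.

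This is the unstructured key distribution of [MTSB13]. The parity distinction is unavoidable, since the all-one word satisfies every check of even weight.

**Definition 2 (decisional decoding problem).** $\mathrm{DDP}(n,k,t)$ asks to distinguish $(A,sA+e)$ from $(A,u)$. Here $A\in\mathbb F_2^{k\times n}$, $s\in\mathbb F_2^k$ and $u\in\mathbb F_2^n$ are uniform, and $e$ is uniform of weight $t$.

**Assumption $\mathrm{LPN}(\mu)$.** For every polynomial $N(k)$, no polynomial-size circuit family recovers $s$ from $(A,sA+e)$ with non-negligible probability. Here $A\in\mathbb F_2^{k\times N}$ and $s$ are uniform, and $e$ has independent Bernoulli entries of parameter $\mu(k)$.

Hardness and indistinguishability below also refer to polynomial-size circuits. The noise rate $k^{-1/2}$ is the one of Alekhnovich's cryptosystem [Ale03]. The rate $\log^2k/k$ is a stronger assumption, used for identity-based encryption and for hashing in [BLSV18, BLVW19].

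Our main result, Theorem 1, reduces $\mathrm{DDP}(n,k,w)$ with $k=\Theta(w\log(n/w))$ to distinguishing an MDPC key from $\mathcal U$. For $w=\Theta(\sqrt{n\log n})$, the keys are therefore pseudorandom under LPN with noise $\Theta(\log^2k/k)$. With a bound on the failure probability, this gives an asymptotic security proof with no hypothesis specific to MDPC codes (Theorem 3). The assumption in [MTSB13] corresponds to dimension $r$ in place of $k$, and we do not prove that stronger form.

It is well known how to hide light parity checks behind many uniformly random ones: the random checks serve as an LPN matrix and the light ones as noise. This idea underlies [Ale03, KMP14], and random subcodes of LDPC codes are used in a related way in [CG24]. An MDPC key has no random checks. We show that a given random code can nevertheless be planted in the span of light rows without changing their distribution.

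The closest earlier results are the reductions from dense to sparse noisy equations of Jain, Lin and Saha [JLS24] and of Bangachev, Bresler, Tiegel and Vaikuntanathan [BBTV25]. We borrow from them the idea of making a dense instance a linear image of a sparse one. From the latter we also take the idea of storing information in the positions of the nonzero entries. Two obstacles prevent us from using their results:

- They produce independent equations. These correspond to our columns, which are dependent because the row weights are fixed.
- For equations of weight $v$ in $N$ unknowns, [BBTV25] reaches dimension $v\log N/\mathrm{poly}(\log v,\log\log N)$, which gives no gain over $v=\Theta(w)$ here. In dimension $O(w)$, Prange's algorithm decodes in time $e^{O(w^2/n)}\mathrm{poly}(n)$, which is polynomial at the weight of [MTSB13].

The extra factor $\log(n/w)$ in our dimension is thus essential. It is also the largest possible for such a planting.

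In [Til18] the name MDPC is reserved for weight $O(\sqrt n)$, where Theorem 1 yields only fixed polynomial hardness. For this regime we give a second, recursive construction (Theorem 2). It changes the distribution of $o(n)$ rows, keeps all rows light, and relies on LPN with noise $k^{-3/4-\varepsilon}$.

We will use the following standard consequence of search-to-decision reductions, whose proof is recalled in the appendix.

**Lemma 1.** Assume $\mathrm{LPN}(\mu)$ and let $n^{\Omega(1)}\le k\le n$.

(a) If $\mu(k)\le\tau\le1/2$, an LPN instance of dimension $k$, noise rate $\tau$ and length at most $n$ is indistinguishable from uniform.

(b) If $k\le n/2$ and $\mu(k)\le t/n\le1/2$, then $\mathrm{DDP}(n,k,t)$ is hard.

## 2 Planting a random code in the dual of an MDPC code

We first describe a local move that preserves $\mathcal M_{m,n,w}$. We then arrange these moves in about $\log(n/w)$ rounds that do not interfere with each other, and show that each round plants $\Theta(w)$ prescribed words. Let $E\subset\mathbb F_2^n$ be the space of even-weight words.

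**Proposition 1.** Let $\Omega(n)\le m\le n$ and $\log^2n\le w\le n/16$. There are an integer $\kappa=\Theta(w\log(n/w))$, with $\kappa\le m/400$, and a randomized polynomial-time algorithm with the following property. Given a matrix $A$ whose $\kappa$ rows are independent and uniform in $E$, it outputs a matrix $H$ such that

1. $H$ has distribution $\mathcal M_{m,n,w}$;
2. $\langle A\rangle\subseteq\langle H\rangle$ with probability $1-e^{-\Omega(w)}$.

### 2.1 Switchings

Identify words with their supports, and let $\delta_i$ be the $i$-th unit vector. If $h$ and $h'$ have weight $w$, then $h\setminus h'$ and $h'\setminus h$ have the same size $d$. A *random matching* of $(h,h')$ is a uniform bijection between these two sets, viewed as $d$ disjoint unordered pairs, called edges.

To *switch* an edge $\{i,i'\}$ is to add $\delta_i+\delta_{i'}$ to both $h$ and $h'$. This is the classical interchange of Ryser [Rys57]. Any subset of the edges can be switched, and both weights remain $w$.

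We use Hoeffding's comparison theorem [Hoe63, Theorem 4]: the expectation of a convex function of a hypergeometric variable is at most that for the corresponding binomial variable. In particular, the usual exponential tail bounds apply to hypergeometric variables.

**Lemma 2.** Let $h,h'$ be independent uniform words of weight $w\le n/16$, with a random matching of size $d$.

(a) Switching a uniformly random subset of the edges preserves the distribution of $(h,h')$.

(b) $\mathbb P(d<w/2)\le e^{-w/3}$.

(c) Let $X$ be a set of $x\le n/2$ positions. Given $d$, the probability that no edge joins $X$ to its complement is at most $e^{-dx/(3n)}$.

*Proof.* (a) A pair together with a matching of size $d$ has probability $\binom nw^{-2}/d!$. Given the matching and $h\cap h'$, the $2^d$ possible pairs are therefore equally likely. Switching a subset of edges permutes these pairs.

(b) The variable $w-d=|h\cap h'|$ is hypergeometric with mean at most $w/16$. It exceeds $w/2$ with probability at most $e^{-2(7/16)^2w}\le e^{-w/3}$.

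(c) By symmetry the matching is uniform among those of size $d$. Generate it by drawing distinct positions $i_1,\dots,i_d$ and then their partners $i'_1,\dots,i'_d$. Whatever was drawn before, each partner falls in $X$ with probability at most $x/(n-2d)\le2/3$. Let $Z$ be the number of $i_1,\dots,i_d$ that lie in $X$. The probability we want is at most
$$\mathbb E\,(2/3)^Z\le\Big(1-\frac x{3n}\Big)^d\le e^{-dx/(3n)}.\qquad\square$$

### 2.2 The planting algorithm

Put
$$b=\lfloor\log(n/w)\rfloor\ge4,\qquad B=\lfloor m/2^b\rfloor=\Theta(w),\qquad k_0=\lfloor B/400\rfloor,\qquad\kappa=bk_0 .$$
We arrange $B2^b$ rows of $H$ in $B$ groups and denote them by $h_{g,u}$, where $1\le g\le B$ and $u\in\{0,1\}^b$. The other rows are never modified.

For $1\le\ell\le b$, let $X_\ell$ be the $B\times n$ matrix whose $g$-th row is
$$\sum_{u:\,u_\ell=1}h_{g,u}.$$
This row belongs to $\langle H\rangle$. It also belongs to $E$, being a sum of an even number of words of weight $w$.

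An *$\ell$-pair* consists of two rows of the same group whose indices $u$ differ exactly in coordinate $\ell$. The construction rests on the following observation.

> $(\ast)$ Switching an edge $\{i,i'\}$ of an $\ell$-pair of group $g$ adds $\delta_i+\delta_{i'}$ to the $g$-th row of $X_\ell$. It changes no other row of $X_1,\dots,X_b$.

Indeed, exactly one row of the pair occurs in the sum defining $X_\ell$. For $\ell'\ne\ell$, either both occur in the sum defining $X_{\ell'}$ or neither does.

**Algorithm 1 (planting).**

*Input:* $A$, cut into blocks $A_1,\dots,A_b$ of $k_0$ rows each.

*Output:* a matrix $H$.

1. Draw $H$ from $\mathcal M_{m,n,w}$. Draw a uniform matrix $C\in\mathbb F_2^{k_0\times B}$, with columns $c_1,\dots,c_B$.
2. For $\ell=1,\dots,b$:
   - Draw a random matching for each $\ell$-pair of the current $H$. Let $\Gamma$ be the disjoint union of these matchings.
   - Let $L:\mathbb F_2^\Gamma\to E^{k_0}$ be the linear map that sends an edge $\{i,i'\}$ of group $g$ to the $k_0\times n$ matrix $c_g(\delta_i+\delta_{i'})$.
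   - If $L$ is onto, draw $\sigma$ uniformly among the solutions of $L(\sigma)=A_\ell+CX_\ell$. Otherwise draw $\sigma$ uniformly in $\mathbb F_2^\Gamma$.
   - Switch the edges in the support of $\sigma$.
3. Return $H$.

Each round is a Gaussian elimination, so the running time is polynomial.

**Lemma 3.** After each round, $H$ has distribution $\mathcal M_{m,n,w}$ and is independent of $C$. If $L$ is onto in every round, the output satisfies $\langle A\rangle\subseteq\langle H\rangle$.

*Proof.* Condition on everything that precedes the choice of $\sigma$ in round $\ell$. The block $A_\ell$ has not yet been used, so $A_\ell+CX_\ell$ is uniform in $E^{k_0}$. A uniform preimage of a uniform element under a surjective linear map is uniform. Hence $\sigma$ is uniform in both branches of the algorithm. The $\ell$-pairs are disjoint, so the first claim follows by induction from Lemma 2(a).

If $L$ is onto, $(\ast)$ shows that $CX_\ell=A_\ell$ at the end of round $\ell$, and that later rounds preserve this equality. The rows of $CX_\ell$ lie in $\langle H\rangle$. $\square$

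### 2.3 The linear systems have full rank

**Lemma 4.** In each round, $L$ is onto with probability $1-e^{-\Omega(w)}$.

*Proof.* We condition on $C$ and on the sizes of the matchings, and assume that

- for every nonzero $\varphi\in\mathbb F_2^{k_0}$, we have $\varphi\cdot c_g=1$ for at least $B/4$ values of $g$;
- every matching has at least $w/2$ edges.

The first condition fails with probability at most $2^{k_0}e^{-B/8}$. By Lemmas 2(b) and 3, the second fails with probability at most $ne^{-w/3}$. After this conditioning the matchings are still independent.

Let $\Phi$ be a $k_0\times n$ matrix with columns $\varphi_1,\dots,\varphi_n$, and put
$$Y_g=\{i:\varphi_i\cdot c_g=1\},\qquad x_g=\min(|Y_g|,\,n-|Y_g|).$$
Then $\Phi$ is orthogonal to the image of $L$ exactly when, for each $g$, no edge of group $g$ joins $Y_g$ to its complement. Each group has $2^{b-1}\ge n/(4w)$ matchings. By Lemma 2(c), this event has probability at most
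$$\prod_g\exp\Big(-\frac n{4w}\cdot\frac w2\cdot\frac{x_g}{3n}\Big)=\exp\Big(-\frac1{24}\sum_gx_g\Big).\tag{1}$$

The matrices orthogonal to all of $E^{k_0}$ are those whose columns are all equal. So if $L$ is not onto, some $\Phi$ with two different columns is orthogonal to its image. Adding a fixed vector to all columns, we may assume that $0$ is a most frequent column of $\Phi$. Let $s\ge1$ be the number of its nonzero columns.

No column value occurs more than $n-s$ times. Hence at least $ns$ ordered pairs $(i,i')$ satisfy $\varphi_i\ne\varphi_{i'}$. Each such pair is separated by at least $B/4$ of the sets $Y_g$, whereas $Y_g$ separates at most $2nx_g$ ordered pairs. It follows that
$$\sum_gx_g\ge sB/8,$$
and (1) is at most $e^{-sB/192}$.

There are at most $(n2^{k_0})^s$ matrices with $s$ nonzero columns. The probability that $L$ is not onto is therefore at most
$$\sum_{s\ge1}\big(n2^{k_0}e^{-B/192}\big)^s\le\sum_{s\ge1}\big(ne^{-B/300}\big)^s=e^{-\Omega(w)}.\qquad\square$$

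Proposition 1 follows from Lemmas 3 and 4 and a union bound over the $b$ rounds.

**Remark 1.** The order of $\kappa$ is optimal when $m\le r$. At most $\binom nw^m2^{m\kappa}$ of the $2^{(n-1)\kappa}$ possible inputs lie in the span of $m$ words of weight $w$. Property 2 of Proposition 1 thus forces $\kappa=O(w\log(n/w))$, whatever the running time.

## 3 Distinguishing MDPC codes from random codes

We now replace the light parity checks by random ones, one at a time. At each step the challenge matrix is hidden among the other checks.

**Theorem 1.** Let $\log^2n\le w\le n/16$. There is $k=\Theta(w\log(n/w))$, with $k\le n/2$, such that the following holds. Suppose an algorithm distinguishes the code defined by $H\sim\mathcal M_{r,n,w}$ from $\mathcal U$ in time $T$ with advantage $\epsilon$. Then $\mathrm{DDP}(n,k,w)$ can be solved in time $T+\mathrm{poly}(n)$ with advantage at least $\epsilon/r-e^{-\Omega(w)}$.

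*Proof.* Apply Proposition 1 with $m=\lfloor r/2\rfloor$, and put $k=\kappa+1$. Let $P$ be the set of words whose weight has the parity of $w$. For $0\le j\le r$, let $V_j$ be the span of $r-j$ uniform words of weight $w$ and $j$ uniform words of $P$, all independent.

The space $V_0$ is the dual of an MDPC key. The space $V_r$ is within statistical distance $2^{-\Omega(n)}$ of the dual of a code drawn from $\mathcal U$. To see this, note that its generators are linearly independent except with probability $2^{-\Omega(n)}$. When they are, $V_r$ is uniform among the $r$-dimensional subspaces of $E$ if $w$ is even, and among those not contained in $E$ if $w$ is odd. The latter condition excludes a fraction at most $2^{-r}$ of all $r$-dimensional subspaces.

Let $(A,y)$ be an instance of $\mathrm{DDP}(n,k,w)$. Except with probability $2^{-k}$, the matrix $A$ has a row of odd weight. Let $a$ be the first one. Add $a$ to the other odd rows and delete it. This gives a matrix $A'$ whose $\kappa$ rows are independent and uniform in $E$. Let $y'$ be whichever of $y$ and $y+a$ lies in $P$.

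- If $y=sA+e$, then $y'+e$ is an even word of $\langle A\rangle$, so $y'\in e+\langle A'\rangle$.
- If $y$ is uniform, then $y'$ is uniform in $P$ and independent of $A$.

Choose $j$ uniformly in $\{0,\dots,r-1\}$. From $A'$ alone we build $r-j-1$ words of weight $w$ and $j$ words of $P$, independent and uniform, whose span $V$ contains $\langle A'\rangle$ except with probability $e^{-\Omega(w)}$.

**Case 1: $r-j-1\ge m$.** Obtain $m$ of the light words by running Algorithm 1 on $A'$. Draw all the other words directly.

**Case 2: $r-j-1<m$.** Then $j\ge r/2\ge\kappa+1$. Draw a uniform $z\in P$, and take $z$ together with the $\kappa$ sums of $z$ and a row of $A'$. These words are independent and uniform in $P$. Draw all the other words directly.

Run the distinguisher on the code whose dual is $V+\langle y'\rangle$. If $y$ is uniform, this space is distributed as $V_{j+1}$. If $y=sA+e$, it equals $V+\langle e\rangle$ whenever $\langle A'\rangle\subseteq V$. Since $e$ is independent of $V$, the space $V+\langle e\rangle$ is distributed as $V_j$. Averaging over $j$ gives a telescoping sum, and hence the claimed advantage. $\square$

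**Corollary 1.** The code defined by $H\sim\mathcal M_{r,n,w}$ is indistinguishable from $\mathcal U$ in each of the following cases.

(a) $w=\lceil\alpha\sqrt{n\log n}\,\rceil$ for a constant $\alpha>0$, and $\mathrm{LPN}(c\log^2k/k)$ holds for a suitable constant $c=c(\alpha,R)>0$. One can take $c=1$ when $\alpha$ is large enough.

(b) $w=\lceil n^\beta\rceil$ with $1/2<\beta<1$, and $\mathrm{LPN}(k^{-(1-\beta)/\beta})$ holds. For $\beta=2/3$ the noise rate is $k^{-1/2}$.

*Proof.* By Theorem 1 and Lemma 1(b), it suffices to check that $w/n\ge\mu(k)$. In case (a), $kw/n=\Theta(\alpha^2\log^2n)$ and $\log k\sim\frac12\log n$. In case (b), $k=\Theta(n^\beta\log n)$, so $\mu(k)=o(n^{\beta-1})$. $\square$

## 4 Parity checks of weight $O(\sqrt n)$ and below

By Remark 1, a planting as in Proposition 1 cannot prove superpolynomial hardness when $w=O(\sqrt n)$. We get around this by correlating a small fraction of the rows.

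**Theorem 2.** Let $0<2\gamma<\beta<1$ and $w=\lceil n^\beta\rceil$. There is a polynomial-time samplable distribution of $r\times n$ matrices such that

1. $r-o(n)$ prescribed rows are independent and uniform of weight $w$;
2. all rows have weight at most $w$, except with negligible probability;
3. under $\mathrm{LPN}(k^{\gamma-1})$, the code they define is indistinguishable from a uniform $[n,n-r]$ code.

The idea is to create a few auxiliary rows modulo which certain light words look uniform. These words then play the role of the LPN matrix. The auxiliary rows must eventually be hidden too, so each receives an independent light word, which we call its *tag*. The tags would reveal how the auxiliary rows are combined. Their supports must therefore be covered with uniform-looking noise, which is the original task on a much smaller set.

### 4.1 The construction

Put
$$\lambda=\lceil n^\gamma\rceil,\qquad\Lambda=\lceil n^{(\beta-2\gamma)/5}\rceil,\qquad W=\lambda^2\Lambda^4=o(w),\qquad K_j=\lambda\Lambda^j .$$
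Let $J$ be the least integer such that $W\Lambda^J\ge n$. Then $J$ is bounded by a constant and $K_J\le n$. A tag is a uniform word of $\mathbb F_2^n$ of weight $\lambda\Lambda$.

For $0\le j\le J$ and a set $S$ of at most $W\Lambda^j$ positions, the following procedure creates auxiliary rows. It returns a set $X$ and a distribution $\mathcal D$ on words supported in $S\cup X$.

**Algorithm 2: $\mathrm{Build}(S,j)$.**

If $j=0$, return $X=\emptyset$ and the uniform distribution on words supported in $S$. Otherwise:

1. Split $S$, by a fixed rule, into parts $S_1,\dots,S_\Lambda$ of size at most $W\Lambda^{j-1}$.
2. For each $a$, call $\mathrm{Build}(S_a,j-1)$ to obtain $(X_a,\mathcal D_a)$. Then create $K_j$ rows $d+f$, each with a new sample $d\sim\mathcal D_a$ and a new tag $f$. We call them the *masks* of $S_a$.
3. Let $F$ be the union of the sets $X_a$ and of the supports of these $\Lambda K_j$ tags. Call $\mathrm{Build}(F,j-1)$ to obtain $(X_F,\mathcal D_F)$.
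4. Return $X=F\cup X_F$ and the distribution of $e+d_F$. Here $d_F\sim\mathcal D_F$, and $e$ is independent Bernoulli noise of rate $\Lambda^{-j}$ on $S$.

We check that the call in Step 3 is allowed. If the sets returned at level $j-1$ have size at most $x_{j-1}$, then both $|F|$ and $|X|$ are at most
$$x_j=2\Lambda x_{j-1}+\lambda^2\Lambda^{j+2}.$$
Starting from $x_0=0$, this gives $x_j=(2^j-1)\lambda^2\Lambda^{j+2}$, which is at most $W\Lambda^{j-1}$ for large $n$.

The number $a_j$ of rows created, recursive calls included, satisfies $a_j=(\Lambda+1)a_{j-1}+\Lambda K_j$. Hence $a_J=O(\lambda\Lambda^{J+1})=o(n)$.

A sample from any of the returned distributions is a sum of at most $J+1$ Bernoulli vectors, each of expected weight at most $W$. Samples and auxiliary rows therefore have weight $O(W)=o(w)$, except with probability $e^{-\Omega(W)}$.

### 4.2 Light words that look uniform

All sets and distributions in Algorithm 2 are determined by the tags. Once the tags are fixed, the samples $d$ are independent and can be generated efficiently.

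**Lemma 5.** Assume $\mathrm{LPN}(k^{\gamma-1})$. Fix $j\le J$ and, for each $n$, any admissible set $S$ and any values of the tags in $\mathrm{Build}(S,j)$. Let $V$ be the span of the rows created, let $d\sim\mathcal D$, and let $u_S$ be a uniform word supported in $S$. Then $(V,d+V)$ and $(V,d+u_S+V)$ are indistinguishable.

*Proof.* We argue by induction on $j$. For $j=0$ the two distributions are equal. For $j\ge1$, let $V_a$ and $V_F$ be the spans created by the recursive calls. The space $V$ is generated by these spaces and the masks, and $d=e+d_F$. We make four changes.

*(i) Add to $d_F$ a uniform word $u_F$ supported in $F$.* The pair $(V,d+V)$ can be computed from $(V_F,d_F+V_F)$ and independent samples. The induction hypothesis for $F$ therefore makes this change undetectable.

*(ii) For each $a$, add to each mask of $S_a$ an independent uniform word supported in $S_a$.* A mask matters only through its coset modulo $V_a$. So the induction hypothesis for $S_a$ applies, one mask at a time.

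The matrix of masks of $S_a$ can now be written $A_a+O_a$. Here $A_a$ is uniform on the columns in $S_a$ and zero elsewhere. The matrix $O_a$ is independent of $A_a$ and supported on the columns in $F\setminus S_a$.

*(iii) For each $a$, replace the restriction $e_a$ of $e$ to $S_a$ by a uniform word on $S_a$.* Take an LPN challenge $(A_a,y)$ of dimension $K_j$ and length $|S_a|$, with noise rate $\Lambda^{-j}=\lambda/K_j\ge K_j^{\gamma-1}$. Generate everything else, and use $y$ in place of $e_a$. If $y=sA_a+e_a$, then
$$y+u_F\equiv e_a+(u_F+sO_a)\pmod V .$$
The word $u_F+sO_a$ is uniform on $F$ and independent of all the other variables, so we obtain the distribution before the replacement. If $y$ is uniform, we obtain the distribution after it. By Lemma 1(a), the change is undetectable.

*(iv) Undo (ii) and (i)*, by the same arguments.

We end with the original $V$ and the coset of $u_S+d_F$, which is distributed as $d+u_S$. Each level uses polynomially many hybrids and the number of levels is bounded, so the total advantage is negligible. $\square$

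Recursive uses of LPN also appear in the trapdoored matrices of [BN25, VZ25], where the goal is fast multiplication.

*Proof of Theorem 2.* Run $\mathrm{Build}(\{1,\dots,n\},J)$ and put $k=\lceil n/\Lambda\rceil$. The matrix consists of the auxiliary rows, $k$ independent samples from $\mathcal D$, and enough independent uniform rows of weight $w$ to reach $r$ rows. Properties 1 and 2 follow from Section 4.1.

For property 3, Lemma 5 lets us replace the $k$ samples, one at a time, by uniform words. These form a uniform matrix $A$, independent of the tags and of all other rows.

Since $w/n\ge\lambda\Lambda/n\ge k^{\gamma-1}$, Lemma 1(b) shows that $\mathrm{DDP}(n,k,w)$ and $\mathrm{DDP}(n,k,\lambda\Lambda)$ are hard. The row space depends on any other row only through its coset modulo $\langle A\rangle$. The first problem therefore lets us replace the rows of weight $w$ by uniform words, one at a time.

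We then treat the auxiliary rows in reverse order of creation. When the turn of $d+f$ comes, the tag $f$ is independent of $d$ and of all the other remaining rows. The second problem lets us replace $f$, and hence $d+f$, by a uniform word. At the end, all $r$ rows are uniform and independent. $\square$

## 5 Consequences for the McEliece scheme

The secret key is $H$. The public key $G$ consists of the first $n-r$ rows of the reduced echelon generator matrix of the code. A message $x$ is encrypted as $xG+e$, with $e$ uniform of weight $t$.

Decryption uses the majority-logic decoder considered in [Til18]. It flips, in parallel, every bit for which more than half of the parity checks involving it are violated. For independent rows, the failure probability averaged over the key can be bounded without any assumption. The computation, in the spirit of [Gal63], is given in the appendix.

**Proposition 2.** Let $m=\Theta(n)$, $n^{\Omega(1)}\le w=o(n)$ and $t\le n\ln w/(5w)$. For large $n$ and any fixed error of weight $t$, majority-logic decoding with $H\sim\mathcal M_{m,n,w}$ fails with probability at most $e^{-w^{1/6}}$.

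We take $t=\lfloor n\ln w/(5w)\rfloor$ and consider the three scenarios of Table 1. In Scenario I, $t=\Theta(\sqrt{n\log n})$ and $c$ is the constant of Corollary 1. In Scenario III, the decoder uses only the $r-o(n)$ independent rows of weight $w$.

**Table 1.** Asymptotic scenarios.

| Scenario | Keys | $w$ | $\mu(k)$ | Exponent |
|---|---|---|---|---|
| I | $\mathcal M_{r,n,w}$ | $\lceil\alpha\sqrt{n\log n}\,\rceil$ | $c\log^2k/k$ | $\log^2n$ |
| II | $\mathcal M_{r,n,w}$ | $\lceil n^\beta\rceil$, $\frac12<\beta<1$ | $k^{-\max(\beta,(1-\beta)/\beta)}$ | $n^{\min(2\beta-1,1-\beta)}\log n$ |
| III | Theorem 2 | $\lceil\sqrt n\,\rceil$ | $k^{\gamma-1}$, $0<\gamma<\frac14$ | $n^\gamma$ |

The last column is only a guide. It gives the order of the logarithm of the cost of Prange's algorithm on the easiest instance used in the proof. In Scenario II with $\beta\ge2/3$ it is $\Theta(t)$, the same order as for a direct attack on a ciphertext.

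**Theorem 3.** In each scenario of Table 1, $\mathrm{LPN}(\mu)$ implies that the scheme is one-way. Under the same assumption, its Fujisaki–Okamoto transform with implicit rejection is an IND-CCA secure key encapsulation mechanism in the random oracle model.

*Proof.* By Corollary 1 or Theorem 2, we may replace the public code by a random one, containing the all-one word where required. Put $k'=\lfloor Rn/2\rfloor$. In each scenario $t/n\ge\mu(k')$ for large $n$, so $\mathrm{DDP}(n,k',t)$ is hard by Lemma 1(b).

Given an instance $(A,y)$, extend $A$ to $n-r$ rows with uniform words, and with the all-one word where required. Add to $y$ a uniform word of the code they generate. Up to negligible error, this gives a random public code together with either the encryption of a uniform message or a uniform word. A uniform word is a valid ciphertext with probability at most $\binom nt2^{-r}=2^{-\Omega(n)}$. An inverter would thus solve $\mathrm{DDP}(n,k',t)$, which proves one-wayness.

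By [HHK17, Theorems 3.1 and 3.4], the transform is IND-CCA secure in the random oracle model under three conditions: the scheme is one-way, its message space is superpolynomial, and the expectation over keys of the largest failure probability over messages is negligible. Here failure depends only on $H$ and $e$, not on the message. The last condition therefore follows from Proposition 2. $\square$

## 6 Concluding remarks

For unstructured MDPC codes of weight $\Theta(\sqrt{n\log n})$, the key, the ciphertext and the failure probability can all be handled with a single assumption on decoding random codes. The result is asymptotic and does not validate concrete parameters. At this weight it supports only quasi-polynomial security, whereas the best known attacks cost $2^{\Theta(w)}$. Remark 1 shows that planting a larger random code cannot close this gap. Theorem 2 narrows it, but for a modified key distribution.

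Two other families remain open. In Gallager's regular ensemble, used in [Til18], the rows of a block partition the positions, so they cannot be replaced one at a time as in Theorem 1. The double circulant keys used in practice have far too little entropy for Proposition 1 to apply to them.

## A Proof of Lemma 1

We use two published reductions.

- A distinguisher for LPN with non-negligible advantage yields an algorithm that recovers $s$ with non-negligible probability, in the same dimension and at the same noise rate, from polynomially many samples [KS06].
- A distinguisher for $\mathrm{DDP}(n,k,t)$ with non-negligible advantage yields an algorithm that recovers $e$ with non-negligible probability, for the same parameters [FS96] (see also [AIK09]).

Since $k\ge n^{\Omega(1)}$, anything polynomial in $n$ is polynomial in $k$.

Part (a) follows from the first reduction, because one can discard samples and raise the noise rate by adding independent noise.

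For part (b), take $n$ LPN samples and raise the noise rate to $t/n$. The most likely weight of the noise is then $t$, so this weight occurs with probability at least $1/(n+1)$. Given this event, the noise is uniform of weight $t$. A distinguisher for $\mathrm{DDP}(n,k,t)$ would thus let us recover the noise with non-negligible probability. We would then obtain $s$ by linear algebra, since $A$ has rank $k$ except with probability at most $2^{-n/2}$. $\square$

## B Proof of Proposition 2

We first bound the bias of a parity check. Put $N=n-1$, and let $h$ be a uniform word of length $N$ and weight $w-1$. Let $\theta_j=\mathbb E(-1)^{h\cdot z}$, where $z$ is any word of weight $j$. Multiplying $(-1)^{h\cdot z}$ by $\sum_i(-1)^{h_i}=N-2(w-1)$ gives the Krawtchouk recurrence
$$(N-j)\theta_{j+1}=(N-2w+2)\theta_j-j\theta_{j-1}.$$

Put $a=2w/(N-3t)=o(1)$ and $\rho_j=\theta_{j+1}/\theta_j$. We claim that $\rho_j\ge1-a$ for all $j<t$. This holds for $j=0$. If it holds up to $j-1$, then $\theta_j>0$ and
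$$(N-j)(1-\rho_j)=2(w-1)+j\Big(\frac1{\rho_{j-1}}-1\Big)\le2w+2ja\le a(N-j),$$
which proves the claim. Hence, for all $j\le t$,
$$\theta_j\ge(1-a)^t=e^{-(2+o(1))wt/n}\ge w^{-2/5-o(1)}.$$

Now fix the error $e$ and a position $i$. For each row $h$ of $H$, put $Z_h=h_i(-1)^{h\cdot e+e_i}$. The decoder treats position $i$ correctly whenever $\sum_hZ_h>0$.

The variables $Z_h$ are independent, and each is nonzero with probability $p=w/n$. Given that it is nonzero, its mean is $\theta=\theta_{t-e_i}$. Chernoff's bound gives
$$\mathbb P\Big(\sum_hZ_h\le0\Big)\le\Big(1-p+p\sqrt{1-\theta^2}\Big)^m\le e^{-mp\theta^2/2}\le e^{-w^{1/5-o(1)}}.$$
A union bound over the $n$ positions completes the proof. $\square$
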